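# On the volume of the set of infeasible higher-order singular values of cubic tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Hackbusch and Uschmajew showed that the configurations of higher-order singular values attained by no tensor form a set of positive volume. We determine the exponential order of this volume for $n\times\dots\times n$ tensors of any fixed order $d\ge3$ as $n\to\infty$. With respect to Lebesgue measure on the squared singular values, the infeasible fraction is $\kappa_d^{\,n+o(n)}$. Here $\kappa_d=(2/d)^d$ for $d\ge4$, whereas $\kappa_3$ is given by an explicit two-variable minimax problem and is strictly larger than $8/27$. The fraction also decays exponentially in the surface measure on the singular values themselves. The main tool is a construction of real tensors with exactly prescribed singular values, which applies to all but an exponentially small fraction of the configurations.

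**Mathematics Subject Classification** 15A18 · 15A69 · 52A38 · 60F10

## 1 Introduction and problem statement

A tensor of order $d$ has $d$ principal matricizations, and their singular values control how well it can be approximated in the Tucker format. Hackbusch and Uschmajew [8] asked which configurations of these values are *feasible*, that is, belong to some tensor. By a compactness argument they proved that the infeasible configurations have positive volume [8, Theorem 3.2]. They conjectured that the feasible ones do as well, and reported that randomly generated configurations were usually feasible in their experiments. For cubic formats the conjecture was proved in [7].

The problem is equivalent to the one-body quantum marginal problem for pure states; see Krämer [11]. For complex tensors the feasible squared singular values form a convex polytope, called the Kronecker polytope when $d=3$. Complete systems of inequalities were given by Klyachko [10] and by Vergne and Walter [15]. These systems grow quickly, and for cubic third-order tensors they have been listed up to $n=7$ [1].

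Explicit necessary conditions for all $n$ include the polygon inequalities [5, 9] and, for $d=3$, the families of Ressayre [14] and Morelli [13]. Special feasible families appear in [2, 5, 12], and scaling algorithms realize feasible configurations approximately [3]. To our knowledge, it has remained open what fraction of the configurations is feasible for large $n$, and even whether this fraction tends to one.

Our contributions are the following.

- We give $1+d+\binom d2$ explicit inequalities which together imply feasibility, and we construct a real tensor whenever they hold (Sect. 2).
- For cubic formats of fixed order $d\ge3$, we find the exact exponential rate at which the infeasible fraction of squared singular values tends to zero (Sects. 3 and 4).
- For the surface measure considered in [8], we deduce exponential upper and lower bounds in the same formats (Sect. 4.4).

### 1.1 Preliminaries, definitions, notation

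Let $d\ge3$ and $n=n_1\ge\dots\ge n_d\ge2$. For $\mathbf X\in\mathbb R^{n_1\times\dots\times n_d}$ of Frobenius norm one, let $M^{(j)}_{\mathbf X}$ be the matricization whose rows are indexed by mode $j$, and let $G^{(j)}_{\mathbf X}=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^{\mathsf T}$. The ordered eigenvalues of this Gram matrix are the squared mode-$j$ singular values. They form a point of the simplex

$$\Delta_{n_j}=\Big\{\lambda\in\mathbb R^{n_j}:\ \lambda_1\ge\dots\ge\lambda_{n_j}\ge0,\ \sum_i\lambda_i=1\Big\}.$$

A *configuration* is a tuple $\boldsymbol\Lambda=(\lambda^{(1)},\dots,\lambda^{(d)})\in\Delta_{n_1}\times\dots\times\Delta_{n_d}$. We pad each $\lambda^{(j)}$ with zeros to length $n$.

For a bounded measurable function $h$ on $[0,1]$ we write $\bar h(t)=\frac1t\int_0^th$. The running mean of $1_{[0,\delta]}$ is $m_\delta(t)=\min(1,\delta/t)$. For $\alpha>0$ and $\alpha+\beta>0$, direct integration gives

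$$K_\delta(\alpha,\beta):=\int_0^1\log(\alpha+\beta m_\delta)\,dt=\log(\alpha+\beta\delta)+\frac{\beta\delta}{\alpha}\log\frac{\alpha+\beta\delta}{(\alpha+\beta)\delta}.\tag{1.1}$$

Values at $\delta=0$ are understood as limits. For $0\le\delta\le1$ and $c>0$ put

$$\begin{aligned}\Psi_d(\delta,c)&=(d-1)K_\delta(1,1)+K_\delta(1+c,-1)-d\log(1+c/2)\\&=\log\frac{(1+\delta)^{d-1}(1+c-\delta)}{(1+c/2)^d}+(d-1)\delta\log\frac{1+\delta}{2\delta}-\frac{\delta}{1+c}\log\frac{1+c-\delta}{c\delta}.\end{aligned}\tag{1.2}$$

### 1.2 Problem statement and main result

Consider the format $n\times\dots\times n$. Let $\mathbb P$ be the normalized Lebesgue measure on $\Delta_n^d$, and let $v_d(n)$ be the measure of the infeasible set. Theorem 3.2 of [8] gives $v_d(n)>0$, and [7] gives $v_d(n)<1$.

**Problem 1.1** (*Volume of the infeasible set*) How does $v_d(n)$ behave for large $n$?

Define

$$\gamma_3=\inf_{0<c\le1/2}\ \max_{0\le\delta\le1}\Psi_3(\delta,c),\qquad\gamma_d=0\quad(d\ge4).$$

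**Theorem 1.2** *For every fixed $d\ge3$,*

$$\lim_{n\to\infty}v_d(n)^{1/n}=\kappa_d:=\Big(\frac2d\Big)^de^{-\gamma_d}.$$

*Thus $\kappa_d=(2/d)^d$ for $d\ge4$. For $d=3$ one has $8/27<\kappa_3<1/3$. The same limit holds if feasibility is defined using complex tensors.*

Numerical evaluation gives $\kappa_3\approx0.2987$, with $c\approx0.074$ and $\delta\approx0.029$. These approximations are not used below.

In [8], volume refers to the surface measure on the unit vectors of singular values. Let $s_d(n)$ be the infeasible fraction in that measure. Here we obtain exponential decay, but not the exact rate.

**Corollary 1.3** *For every fixed $d\ge3$,*

$$0.65^d\,\kappa_d\le\liminf_{n\to\infty}s_d(n)^{1/n}\le\limsup_{n\to\infty}s_d(n)^{1/n}\le1.052^d\,\kappa_d^{1/6}<1.$$

## 2 Tensors with prescribed higher-order singular values

In this section the format need not be cubic.

### 2.1 A sufficient condition

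Let $b$ be the smallest power of two with $b\ge4$ and $b^2\ge n$. Put $L=9b$ and $B=\lfloor(n-2)/L\rfloor$, so that $B\le b$. We sample a configuration at every $L$-th index:

$$y_{j\beta}=L\,\lambda^{(j)}_{2+L\beta},\qquad y_\beta=(y_{1\beta},\dots,y_{d\beta}),\qquad\beta=1,\dots,B.$$

Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector. Let $a_k\in\mathbb R^d$ have entry $0$ in position $k$ and entry $2$ elsewhere. We denote by $\mathscr W$ the collection of the finite sets

$$W_0=\{\mathbf 1\}\cup\{\tfrac12(\mathbf 1+a_k):1\le k\le d\},\qquad W_k=\{\mathbf 1,a_k\},\qquad W_{kl}=\{a_k,a_l\}\quad(k<l).$$

**Theorem 2.1** *Suppose that the configuration $\boldsymbol\Lambda$ satisfies*

$$\sum_{\beta=1}^B\ \min_{w\in W}\langle w,y_\beta\rangle\ge2\qquad\text{for every }W\in\mathscr W.\tag{2.1}$$

*Then there is a real tensor $\mathbf X$ with $G^{(j)}_{\mathbf X}=\operatorname{diag}(\lambda^{(j)})$ for all $j$.*

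For $d=3$, the condition for $W_{12}$ is a sampled version of Klyachko's necessary inequality $\lambda_1^{(3)}\le\sum_i\min(\lambda_i^{(1)},\lambda_i^{(2)})$ [10, Theorem 6.3.1]. To prove Theorem 2.1 we first solve a linear program and then write down the entries of $\mathbf X$.

### 2.2 A fractional matching

A *cell* is a set of one of the forms

$$\{(j,\beta),(k,\beta)\}\qquad\text{or}\qquad\{(j,\beta),(k,\beta'),(l,\beta'')\},$$

with distinct modes $j,k,l$ and with $\beta,\beta',\beta''\in\{1,\dots,B\}$. In a cell of size two the second components coincide. In a cell of size three they are arbitrary.

**Lemma 2.2** *Under (2.1) there are weights $w_E\ge0$ on the cells such that*

$$\sum_Ew_E=1,\qquad\ell_{j\beta}:=\sum_{E\ni(j,\beta)}w_E\le y_{j\beta}\quad\text{for all }j,\beta.$$

*Proof* By linear programming duality, it suffices to show $\langle F,y\rangle\ge2$ for every nonnegative $d\times B$ array $F$ whose sum over each cell is at least $2$. We may assume that all entries of $F$ are at most $2$. Put $f_{j\beta}=1-F_{j\beta}\in[-1,1]$. For distinct modes,

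$$f_{j\beta}+f_{k\beta}\le0,\qquad f_{j\beta}+f_{k\beta'}+f_{l\beta''}\le1.\tag{2.2}$$

We must show $\langle f,y\rangle\le D:=\sum_{j,\beta}y_{j\beta}-2$. By (2.1) we have $D\ge0$. Moreover, $\langle f',y\rangle\le D$ for any array $f'$ such that all columns $\mathbf 1-f'_\beta$ dominate points of $\operatorname{conv}W$, for one $W\in\mathscr W$.

Let $\mu_j=\max(0,\max_\beta f_{j\beta})$, and relabel the modes so that $\mu_1\ge\mu_2\ge\cdots$. Put $z=\max(0,\mu_1+\mu_2-1)\le\mu_2$. As in the usual half-integrality argument for vertex covers, write

$$f=\int_0^1f^\tau\,d\tau,\qquad f^\tau=\operatorname{sgn}(f)\,1_{\{|f|>\tau\}}.$$

By the first inequality in (2.2), each column $\mathbf 1-f^\tau_\beta$ either dominates $\mathbf 1$ or equals some $a_k$ with $\mu_k>\tau$. We distinguish four ranges of $\tau$.

- If $\tau\ge\mu_1$, then $\langle f^\tau,y\rangle\le0$.
- If $\mu_2\le\tau<\mu_1$, the set $W_1$ gives $\langle f^\tau,y\rangle\le D$.
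- If $z\le\tau<\mu_2$, the set $W_0$, applied to $f^\tau/2$, gives $\langle f^\tau,y\rangle\le2D$.
- If $\tau<z$, the second inequality in (2.2) gives $f_{j\beta}\le-z$ for all $j\ge3$. Each column $\mathbf 1-f_\beta^\tau$ then equals $a_1$ or $a_2$, or dominates $(a_1+a_2)/2$. The set $W_{12}$ gives $\langle f^\tau,y\rangle\le D$.

Integrating, $\langle f,y\rangle\le D\,[(\mu_1-\mu_2)+2(\mu_2-z)+z]=D(\mu_1+\mu_2-z)\le D$. $\square$

### 2.3 Construction of the tensor

We combine two known devices. Supports of Latin square type give diagonal Gram matrices, as in [5, 6]. Orthogonal bases of Weyl operators allow an arbitrary spectrum in one mode when two other spectra are flat, as shown by Bürgisser, Christandl and Ikenmeyer [2]. A colouring of the indices will let us superpose many such pieces without creating off-diagonal terms.

*Proof of Theorem 2.1* We construct $\mathbf X$ in format $n\times\dots\times n$. Slices belonging to zero eigenvalues then vanish and can be deleted.

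*Colours and labels.* Give each index $i\ge3$ the colour $i\bmod3\in\mathbb Z_3$. The indices $1$ and $2$ are uncoloured. Let $\mathbb F$ be the field with $b$ elements. The block

$$I_\beta=\{3+L(\beta-1),\dots,2+L\beta\}$$

contains $3b$ indices of each colour $\rho$. Label them bijectively as $[\beta,\rho,s,u]$, with $s\in\mathbb Z_3$ and $u\in\mathbb F$.

Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$ and distinct $\omega_1,\omega_2,\omega_3\in\mathbb F$. Fix also injections $\iota:\{1,\dots,B\}\to\mathbb F$ and $(\xi,\eta):\{1,\dots,n\}\to\mathbb F^2$.

*Residuals.* Take the weights from Lemma 2.2. Put $r^{(j)}_i=\lambda_i^{(j)}-\ell_{j\beta}/L$ for $i\in I_\beta$, and $r_i^{(j)}=\lambda_i^{(j)}$ outside the blocks. These numbers are nonnegative. Their sum $R_j=1-\sum_\beta\ell_{j\beta}$ is the total weight of the cells not involving mode $j$.

Since $3\lambda_i\le\lambda_{i-2}+\lambda_{i-1}+\lambda_i$, each colour carries at most one third of the mass of $\lambda^{(j)}$. Its mass under $r^{(j)}$ is therefore at most $1/3-(1-R_j)/3=R_j/3$. Distributing $r_1^{(j)}$ and $r_2^{(j)}$ among the three colours, we can write

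$$r^{(j)}=\frac{R_j}3\sum_{\rho\in\mathbb Z_3}\pi^{(j,\rho)},\tag{2.3}$$

where $\pi^{(j,\rho)}$ is a probability vector supported on $\{1,2\}$ and the indices of colour $\rho$.

*Entries.* Choose the following data:

- a cell $E=\{(j_1,\beta_1),\dots,(j_m,\beta_m)\}$ with $m\in\{2,3\}$ and $j_1<\dots<j_m$, whose modes we call *active*;
- elements $\rho,s\in\mathbb Z_3$ and $u\in\mathbb F$;
- for each remaining, *passive*, mode $k$, an index $i_k$ that is uncoloured or has colour $\rho+1$.

Complete the multi-index by setting

$$g=\sum_{\nu=1}^m\iota(\beta_\nu)+\sum_{k\text{ passive}}\xi(i_k),\qquad i_{j_\nu}=[\beta_\nu,\ \rho,\ s+(m-2)\nu,\ u+\omega_\nu g].$$

We call such multi-indices *admissible* and define

$$X_{i_1,\dots,i_d}=\chi\Big(u\sum_{k\text{ passive}}\eta(i_k)\Big)\Big(\frac{w_E}{L}\prod_{k\text{ passive}}\pi^{(k,\rho+1)}_{i_k}\Big)^{1/2}.\tag{2.4}$$

All other entries are zero.

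This is well defined, because an admissible multi-index determines its data. Indeed, $\rho$ is the unique colour that occurs while its predecessor does not. This identifies the active modes, the cell and $s$. Any two active indices determine $u$ and $g$.

*Diagonal entries.* Fix a mode $j$ and an index $i$, and sum the squares of (2.4) with $i_j=i$. Each cell containing $(j,\beta)$ with $i\in I_\beta$ contributes $w_E/L$, since $i$ and the passive indices determine $\rho,s,u$. By (2.3), the cells not involving mode $j$ together contribute $r_i^{(j)}$. The total is $\lambda_i^{(j)}$.

*Off-diagonal entries.* Consider two admissible multi-indices that differ only in mode $k$. They have the same $\rho$. Otherwise their values would be $\rho$ and $\rho+1$, and the first would have at least two indices of colour $\rho$ while the second had none.

Mode $k$ cannot be active in exactly one of them. The two cells would then have sizes two and three, and share two active indices. The third labels of these indices are equal when $m=2$ and distinct when $m=3$.

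Nor can $k$ be active in both. In that case the active modes and all passive indices agree. If $m=2$, the common active index determines $E$ and $s$, hence $g$, hence $u$. If $m=3$, the two common active indices determine $s,u,g$ and two of the blocks, and $g$ then determines the third block. In both cases the multi-indices would coincide.

Thus $k$ is passive in both, with indices $i_k\ne i_k'$, and $E,\rho,s,u,g$ agree. It follows that $\xi(i_k)=\xi(i'_k)$, and so $\eta(i_k)\ne\eta(i_k')$. Changing the common value of $u$ gives another such pair and leaves the moduli in (2.4) unchanged. Hence the $(i_k,i_k')$ entry of $G^{(k)}_{\mathbf X}$ is a multiple of

$$\sum_{u\in\mathbb F}\chi\big(u(\eta(i_k)+\eta(i_k'))\big)=0.\qquad\square$$

### 2.4 A necessary condition

For the lower bound on the volume we need one family of inequalities. For $d=3$, closely related inequalities appear in [13, 14], and the idea of splitting off a leading singular vector is used in [13]. We include a proof for all $d$.

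**Lemma 2.3** *If $\boldsymbol\Lambda$ belongs to a real or complex tensor and $1\le l<n$, then*

$$2\lambda_1^{(1)}+\sum_{i>l}\lambda_i^{(1)}+\sum_{j=2}^d\Big(\sum_{i=2}^n\lambda_i^{(j)}+\sum_{i=2}^{l+1}\lambda_i^{(j)}\Big)\ge2.\tag{2.5}$$

*Proof* For $j\ge2$ let $P_j$ project mode $j$ orthogonally onto a leading singular vector. For $S\subseteq\{2,\dots,d\}$, obtain $\mathbf X_S$ from $\mathbf X$ by applying $I-P_j$ for $j\in S$ and $P_j$ for the other $j\ge2$. This is an orthogonal decomposition of $\mathbf X$, and

$$\lambda_1^{(1)}\ge\|\mathbf X_\emptyset\|_F^2,\qquad\sum_{j\ge2}\sum_{i\ge2}\lambda_i^{(j)}=\sum_S|S|\,\|\mathbf X_S\|_F^2.\tag{2.6}$$

The tensor $\mathbf X_{\{j\}}$ is a matrix in modes $1$ and $j$, tensored with unit vectors. Its Gram matrices in these two modes thus have the same eigenvalues $\mu_1^{(j)}\ge\mu_2^{(j)}\ge\cdots$, up to zeros. In the positive semidefinite order,

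$$(I-P_j)G^{(j)}_{\mathbf X}(I-P_j)\succeq G^{(j)}_{\mathbf X_{\{j\}}},\qquad G^{(1)}_{\mathbf X}\succeq\sum_{j\ge2}G^{(1)}_{\mathbf X_{\{j\}}}.$$

The first relation gives $\lambda^{(j)}_{i+1}\ge\mu_i^{(j)}$. By Ky Fan's principle, the sum of the $n-l$ smallest eigenvalues is monotone and superadditive. The second relation therefore gives $\sum_{i>l}\lambda_i^{(1)}\ge\sum_{j\ge2}\sum_{i>l}\mu_i^{(j)}$. Hence

$$\sum_{i>l}\lambda_i^{(1)}+\sum_{j\ge2}\sum_{i=2}^{l+1}\lambda_i^{(j)}\ge\sum_{j\ge2}\|\mathbf X_{\{j\}}\|_F^2.$$

Together with (2.6), this bounds the left side of (2.5) below by $2\sum_S\|\mathbf X_S\|_F^2=2$. $\square$

## 3 A variational problem

The configurations violating (2.1) form a union of half-spaces. We will see that their volumes are controlled by the functional

$$\Phi(F,\mathbf c)=\sum_{j=1}^d\int_0^1\log(\bar F_j+c_j)\,dt-d\log\Big(1+\frac12\sum_{j=1}^dc_j\Big).$$

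Put $\gamma_d^-=\min(\gamma_d,0)$. In Sect. 4.3 it will turn out that $\gamma_3^-=\gamma_3$.

**Proposition 3.1** *For every $W\in\mathscr W$ and every measurable $F:[0,1]\to W$,*

$$\sup_{\mathbf c\in[0,1]^d}\Phi(F,\mathbf c)\ge\gamma_d^-.$$

### 3.1 Reduction to intervals

The choice of $\mathbf c$ has to depend on $F$, which may oscillate arbitrarily. The following lemma reduces the task to functions with a single jump. Its proof uses the Hamiltonian from Pontryagin's maximum principle.

**Lemma 3.2** *Let $J$ be a compact interval, and let $\psi(x,\theta)$ be smooth on $[0,1]\times J$ and strictly concave in each variable separately. For measurable $h:[0,1]\to[0,1]$ put $I(h,\theta)=\int_0^1\psi(\bar h(t),\theta)\,dt$. Suppose that $\gamma\in\mathbb R$ satisfies the following.*

1. *$\max_\theta\psi(0,\theta)\ge\gamma$ and $\max_\theta\psi(1,\theta)\ge\gamma$.*
2. *For every $\theta\in J$ there are $\delta,\delta'\in[0,1]$ with $I(1_{[0,\delta]},\theta)\ge\gamma$ and $I(1_{[\delta',1]},\theta)\ge\gamma$.*

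*Then $\max_\theta I(h,\theta)\ge\gamma$ for every $h$.*

*Proof* The admissible $h$ form a weakly compact subset of $L^2$, and weak convergence implies bounded pointwise convergence of $\bar h$. Thus $\max_\theta I(h,\theta)$ has a minimizer $h$, and it suffices to treat this one. Let $\theta$ be its unique maximizing parameter. We suppress $\theta$ from the notation and put

$$x=\bar h,\qquad Z(t)=\int_t^1\psi'(x(s))\,\frac{ds}s.$$

By Danskin's theorem [4], the directional derivative of a maximum over a compact parameter set is computed at the maximizer, if that is unique. Minimality and Fubini's theorem therefore give

$$0\le\int_0^1\psi'(x)(\bar k-x)\,dt=\int_0^1(k-h)Z\,dt$$

for every admissible $k$. Consequently, almost everywhere, $h=1$ where $Z<0$ and $h=0$ where $Z>0$.

Consider the locally Lipschitz function $M=\psi(x)+\min(Z,0)-xZ$ on $(0,1]$. Almost everywhere we have

$$tx'=h-x,\qquad tZ'=-\psi'(x),\qquad\min(Z,0)=hZ,\qquad(\min(Z,0))'=hZ'.$$

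It follows that

$$tM'=-(h-x)Z=\psi(x)-M\ge0.\tag{3.1}$$

Since $Z(t)=O(\log(1/t))$, we have $tM(t)\to0$ as $t\to0$. Hence $M(t)=\frac1t\int_0^t\psi(x)$. So $M$ is bounded and nondecreasing, and $M(1)=I(h)$.

By (3.1), the nonnegative function $\psi(x)-M$ is integrable with respect to $dt/t$. It is Lipschitz as a function of $\log t$, so it tends to zero as $t\to0$. Thus $\psi(x(t))\to M(0+)$. The limit points of $x(t)$ form an interval on which $\psi$ is constant. By strict concavity, $x(t)$ has a limit $x_0$.

If $\psi'(x_0)=0$, then $M(1)\ge M(0+)=\max\psi\ge\gamma$, by assumption 2. Otherwise we may assume $\psi'(x_0)<0$, because the hypotheses are invariant under replacing $h$ by $1-h$ and $\psi(x)$ by $\psi(1-x)$. Then $Z(t)\to-\infty$ as $t\to0$. Let $t_1$ be the first zero of $Z$. On $(0,t_1)$ we have $h=x=1$, and so $x_0=1$. If $t_1=1$, assumption 1 finishes the proof.

If $t_1<1$, then $Z'(t_1)=-\psi'(1)/t_1>0$. Thus $Z>0$ up to its next zero $t_2\le1$, and $x(t)=\min(1,t_1/t)$ on $(0,t_2]$. By Rolle's theorem, $\psi'(t_1/t)$ vanishes somewhere in $(t_1,t_2)$. Concavity now gives

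$$\psi(t_1/t)\le\psi(t_1/t_2)=M(t_2)\qquad\text{for all }t\ge t_2.$$

Since $M$ is nondecreasing, we obtain for every $T>0$

$$\frac1T\int_0^T\psi(\min(1,t_1/t))\,dt\le M(t_2)\le M(1).$$

For $T=t_1/\delta$ the left side equals $I(1_{[0,\delta]})$. Hence $I(h)\ge I(1_{[0,\delta]})$ for all $\delta\in(0,1]$, and by continuity for $\delta=0$. Assumption 2 gives $I(h)\ge\gamma$. $\square$

### 3.2 Proof of Proposition 3.1

By symmetry it suffices to treat $W_0$, $W_{12}$ and $W_1$.

*The set $W_0$.* Take $\mathbf c=0$. The concave function $\sum_j\log w_j$ is nonnegative on $W_0$, since $\frac12(\frac32)^{d-1}>1$. It is therefore nonnegative at $\bar F(t)\in\operatorname{conv}W_0$, and $\Phi\ge0$.

*The set $W_{12}$ for $d\ge4$.* Take $c_1=c_2=\sqrt2-1$ and $c_j=0$ otherwise. At both points of $W_{12}$ we have $\prod_j(w_j+c_j)=2^{d-2}$. By concavity, $\Phi\ge(d-2)\log2-d\log\sqrt2\ge0$.

*The set $W_{12}$ for $d=3$.* Write $F=(2h,2-2h,2)$ and take $\mathbf c=(2\theta,\,0.8-2\theta,\,0)$ with $\theta\in J=[0.08,0.32]$. Then $\Phi=I(h,\theta)$ for

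$$\psi(x,\theta)=\log\frac{(x+\theta)(1.4-\theta-x)}{0.343}.$$

We apply Lemma 3.2 with $\gamma=0$. Assumption 1 holds because $\psi(0,0.32)=\psi(1,0.08)=\log(0.3456/0.343)>0$. Next,

$$I(1_{[0,0.15]},\theta)=K_{0.15}(\theta,1)+K_{0.15}(1.4-\theta,-1)-\log0.343.$$

By (1.1), this equals $0.0516\ldots$ at $\theta=0.08$ and $0.0434\ldots$ at $\theta=0.32$. By concavity it is positive on $J$. The symmetry $\psi(1-x,0.4-\theta)=\psi(x,\theta)$ gives the same conclusion for $1_{[0.15,1]}$. Thus assumption 2 holds.

*The set $W_1$.* Write $F=(1-h,1+h,\dots,1+h)$ and take $\mathbf c=(c,0,\dots,0)$. With $\theta=1/(1+c/2)$ we have $\Phi=I(h,\theta)$ for

$$\psi(x,\theta)=g_d(\theta(1+x)),\qquad g_d(z)=(d-1)\log z+\log(2-z).$$

For small $\varepsilon>0$ we apply Lemma 3.2 with $J=[4/5,1-\varepsilon]$, so that $0<c\le1/2$, and with $\gamma=\min(\gamma_d^-,g_d(1-\varepsilon))$. Since $g_d(1)=0$, letting $\varepsilon\to0$ will prove the claim. Assumption 1 holds because $\psi(0,1-\varepsilon)=g_d(1-\varepsilon)$ and $\psi(1,4/5)\ge\log1.024>0$.

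For initial intervals we have $I(1_{[0,\delta]},\theta)=\Psi_d(\delta,c)$. If $d=3$, a suitable $\delta$ exists by the definition of $\gamma_3$. If $d\ge4$, take $\delta=c/2$. For every $d\ge3$, formula (1.2) gives

$$\Psi_d(\delta,2\delta)=\delta\Big[(d-3)\log\frac{1+\delta}{2\delta}+\log\frac{1+\delta}2+\frac{2\delta}{1+2\delta}\log\frac{1+\delta}{2\delta^2}\Big].\tag{3.2}$$

For $d\ge4$ this is at least $\delta\log\frac{(1+\delta)^2}{4\delta}\ge0$.

For final intervals take $h=1_{[0.27,1]}$. Since $\bar h=1-m_{0.27}\le0.73$, the function $I(h,\theta)$ is finite and concave on $[4/5,1]$. For $d=3$ its endpoint values are

$$\begin{aligned}I(h,1)&=2K_{0.27}(2,-1)+\log0.27+0.73=0.0153\ldots,\\I(h,4/5)&=2K_{0.27}(2,-1)+K_{0.27}(1/2,1)-3\log1.25=0.0108\ldots.\end{aligned}$$

So it is positive on $J$. To pass to larger $d$, put $z=\theta(1+\bar h)$ and write $g_d(z)=\log(z(2-z))+(d-2)\log z$. The first term is nonpositive. Hence $\int g_3(z)\,dt>0$ implies $\int\log z\,dt>0$, and then $\int g_d(z)\,dt>0$ for all $d\ge3$. This verifies assumption 2. $\square$

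## 4 The set of infeasible configurations

From now on the format is cubic and $d$ is fixed. We use the classical normalized spacings $p_i=i(\lambda_i-\lambda_{i+1})$, where $\lambda_{n+1}=0$. They map $\Delta_n$ linearly and bijectively onto the standard probability simplex, and

$$\sum_iF_i\lambda_i=\sum_i\frac{F_1+\dots+F_i}{i}\,p_i.\tag{4.1}$$

Under $\mathbb P$, the vectors $p^{(1)},\dots,p^{(d)}$ are therefore independent and uniform on that simplex.

### 4.1 The upper bound

**Lemma 4.1** *For $A_{ij}\ge0$ and $c_j>0$,*

$$\mathbb P\Big(\sum_{i,j}A_{ij}p_i^{(j)}\le2\Big)\le\frac{n!^d}{(dn)!}\ \frac{(2+\sum_jc_j)^{dn}}{\prod_{i,j}(A_{ij}+c_j)}.$$

*Proof* Consider all points $(r_1p^{(1)},\dots,r_dp^{(d)})\in\mathbb R^{dn}$ with $0\le r_j\le1$ and $(p^{(j)})_j$ in the event. The volume of this set is the probability of the event divided by $n!^d$. The set lies in the simplex

$$\Big\{q\ge0:\ \sum_{i,j}(A_{ij}+c_j)q_{ij}\le2+\sum_jc_j\Big\}.$$

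Comparing volumes proves the claim. $\square$

**Proposition 4.2** $\displaystyle\limsup_{n\to\infty}\tfrac1n\log v_d(n)\le d\log(2/d)-\gamma_d^-$.

*Proof* Both $L$ and $B$ are $O(\sqrt n)$. By Theorem 2.1, every infeasible configuration satisfies $\sum_\beta\langle w_\beta,y_\beta\rangle<2$ for some $W\in\mathscr W$ and $w_1,\dots,w_B\in W$. There are only $e^{O(\sqrt n)}$ such choices, so it suffices to estimate each event uniformly.

Define vectors $F_1,\dots,F_n\in\mathbb R^d$ by $F_i=0$ for $i\le L+1$, and by $F_i=w_\beta$ for $2+L\beta\le i<2+L(\beta+1)$. Let $A_{ij}$ be the $j$-th component of $(F_1+\dots+F_i)/i$. Since each $\lambda^{(j)}$ is nonincreasing, (4.1) shows that the event implies $\sum_{i,j}A_{ij}p_i^{(j)}<2$.

Define $F:[0,1]\to W$ by $F(t)=F_{\lceil nt\rceil}$ if $\lceil nt\rceil\ge L+2$, and by $F(t)=w_1$ otherwise. The components $\bar F_j$ of its running mean satisfy

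$$|A_{ij}-\bar F_j(t)|\le\frac{2(L+2)}{i}\qquad\text{for }\frac{i-1}n<t\le\frac in.$$

The average of this bound over $i$ is $O(n^{-1/2}\log n)$.

Fix $\varepsilon>0$. By Proposition 3.1 there is $\mathbf c$ with $\Phi(F,\mathbf c)\ge\gamma_d^--\varepsilon$. Increase every $c_j$ by $\varepsilon$, which lowers $\Phi$ by at most $d^2\varepsilon/2$. The logarithm is Lipschitz on $[\varepsilon,\infty)$, and $n!^d/(dn)!=d^{-dn}e^{o(n)}$. Lemma 4.1 therefore bounds the probability of the event by

$$\exp\Big(n\big[d\log(2/d)-\gamma_d^-+(1+d^2/2)\varepsilon+o(1)\big]\Big),$$

where the $o(1)$ term does not depend on $W$ or the $w_\beta$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

### 4.2 The lower bound

Let $0<c\le1/2$ with $c<2/(d-1)$. There is $\delta=\delta(c)\in(0,1)$ such that

$$\int_0^1\frac{dt}{1+c-m_\delta(t)}=\frac d{2+c}.\tag{4.2}$$

Indeed, the left side is continuous in $\delta$, and it equals $1/(1+c)$ at $\delta=0$ and $1/c$ at $\delta=1$. It is also at least $\delta/c$, so $\delta(c)\le dc/2$.

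**Proposition 4.3** *For every such $c$, over $\mathbb R$ and over $\mathbb C$,*

$$\liminf_{n\to\infty}\tfrac1n\log v_d(n)\ge d\log(2/d)-\Psi_d(\delta(c),c).$$

*Proof* Define the positive continuous functions

$$q_1=\frac{2+c}{d(1+c-m_\delta)},\qquad q_2=\dots=q_d=\frac{2+c}{d(1+m_\delta)}.$$

By (4.2) we have $\int q_1=1$, and clearly $\int q_j\le1$ for $j\ge2$. Furthermore,

$$\int_0^1(1-m_\delta)q_1+\sum_{j\ge2}\int_0^1(1+m_\delta)q_j=2,\qquad\sum_j\int_0^1\log q_j=d\log\frac2d-\Psi_d(\delta,c).\tag{4.3}$$

Put $l=\lceil\delta n\rceil$. By (4.1), the left side of (2.5) is at most

$$T=\sum_{i\ge1}\Big(1-\min(1,l/i)+\frac2i\Big)p_i^{(1)}+\sum_{j\ge2}\sum_{i\ge2}\big(1+\min(1,l/i)\big)p_i^{(j)}.$$

As free coordinates take all $p_i^{(j)}$ except $p_l^{(1)}$ and $p_1^{(2)},\dots,p_1^{(d)}$, which are determined by normalization. In these coordinates $\mathbb P$ has density $(n-1)!^d$. Fix $0<\varepsilon<1$ and substitute, for each free coordinate,

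$$p_i^{(j)}=\frac{1-\varepsilon}n\,q_j(i/n)\,z_{ij}.$$

Let $\Omega_n\subset\mathbb R_+^{d(n-1)}$ be the set of $z$ such that

- the free coordinates of each mode sum to at most one;
- $T<2$;
- $\sum z_{ij}\ge(1-\varepsilon)dn$.

By Lemma 2.3, every $z\in\Omega_n$ gives an infeasible configuration.

Suppose that the $z_{ij}$ are independent standard exponential variables. By Chebyshev's inequality, the sum of the free coordinates of mode $j$ converges in probability to $(1-\varepsilon)\int q_j<1$. Likewise $T\to2(1-\varepsilon)$ by (4.3), since the coefficient of $p_l^{(1)}$ is $2/l\to0$. Also $\sum z_{ij}/(dn)\to1$. So $\Omega_n$ has probability at least $1/2$ for large $n$.

The joint density of the $z_{ij}$ is at most $e^{-(1-\varepsilon)dn}$ on $\Omega_n$. Hence $\Omega_n$ has volume at least $\frac12e^{(1-\varepsilon)dn}$, and

$$v_d(n)\ge\tfrac12\,(n-1)!^d\,e^{(1-\varepsilon)dn}\prod_{(i,j)\text{ free}}\frac{(1-\varepsilon)q_j(i/n)}n.$$

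Stirling's formula and (4.3) give the assertion as $\varepsilon\to0$. $\square$

### 4.3 Proof of Theorem 1.2

A configuration that is feasible over $\mathbb R$ is feasible over $\mathbb C$. Hence both propositions apply to both fields.

Let $d\ge4$. As $c\to0$ we have $\delta(c)\to0$, and

$$\Psi_d(\delta(c),c)\le(d-1)\int_0^1m_{\delta(c)}\,dt+c\to0.$$

Propositions 4.2 and 4.3 give the limit $(2/d)^d$.

Let $d=3$. Equation (4.2) reads

$$\frac\delta c+\frac{1-\delta}{1+c}+\frac{\delta}{(1+c)^2}\log\frac{1+c-\delta}{c\delta}=\frac3{2+c}.$$

Since $\delta\le3c/2$, the third term tends to zero as $c\to0$. Thus $\delta(c)/c\to1/2$, and (1.2) yields

$$\Psi_3(\delta(c),c)=\delta-\frac c2+\delta\log\frac c{4\delta}+o(c)=-\frac c2\log2+o(c).$$

Comparing Propositions 4.2 and 4.3, we get $\gamma_3^-\le\Psi_3(\delta(c),c)<0$ for small $c$. Therefore $\gamma_3=\gamma_3^-<0$.

Proposition 4.3 applies to every $c\in(0,1/2]$, and $\Psi_3(\delta(c),c)\le\max_\delta\Psi_3(\delta,c)$. Optimizing over $c$ gives the lower bound $3\log(2/3)-\gamma_3$, which matches Proposition 4.2. In particular $\kappa_3>8/27$.

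Finally, take $d=3$ in (3.2). The bracket is at least $-\log2$ for $0<\delta\le0.1$. For $0.1\le\delta\le0.25$ it is at least $\log0.55+\frac16\log10>-0.22$. Hence $\gamma_3\ge-0.07$ and $\kappa_3\le\frac8{27}e^{0.07}<\frac13$. $\square$

*Remark 4.4* The polygon inequalities $1-\lambda_1^{(k)}\le\sum_{j\ne k}(1-\lambda_1^{(j)})$ of [5, 9] detect only an exponentially small part of the infeasible set. A violation implies $2\sum_{j\ne k}\sum_{i\ge2}\lambda_i^{(j)}<2$. Lemma 4.1, with $c_k=2/(d-1)$ and the other $c_j$ small, bounds the measure of this event by $(d-1)^{-(d-1)n+o(n)}$. By the arithmetic–geometric mean inequality, $(d-1)^{-(d-1)}<(2/d)^d$.

### 4.4 The surface measure

*Proof of Corollary 1.3* Under the normalized surface measure, the squared singular values of one mode have the ordered Dirichlet distribution with all parameters $1/2$. Its density with respect to the normalized Lebesgue measure on $\Delta_n$ is

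$$f(\lambda)=C_n\prod_i\lambda_i^{-1/2},\qquad C_n=\frac{\Gamma(n/2)}{\pi^{n/2}\,\Gamma(n)}.$$

Since $\prod_i\lambda_i\le n^{-n}$, we have $f\ge C_nn^{n/2}$. The $n$-th root of this bound tends to $\sqrt{e/(2\pi)}>0.65$, which proves the lower estimate.

Dirichlet's integral gives $\|f\|_{6/5}^{6/5}=C_n^{6/5}\,\Gamma(n)\,\Gamma(2/5)^n/\Gamma(2n/5)$. By Stirling's formula,

$$\lim_{n\to\infty}\|f\|_{6/5}^{1/n}=\Big((2\pi)^{-3/5}\,\Gamma(2/5)\,(2/5)^{-2/5}\Big)^{5/6}<1.052.$$

Hölder's inequality gives $s_d(n)\le\|f\|_{6/5}^d\,v_d(n)^{1/6}$, and the upper estimate follows. It is less than one because $\kappa_d\le3^{-d/3}$ and $1.052\cdot3^{-1/18}<0.99$. $\square$
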